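# Two alternating restart parameters make restarted GMRES converge in $o(\kappa)$ iterations for Hermitian positive definite matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** On Hermitian positive definite systems with condition number $\kappa$, GMRES($m$) with a fixed $m$ needs, in the worst case, order $\kappa$ iterations to halve the residual. We prove that, in exact arithmetic and for any fixed $M\ge10$, alternating long runs of GMRES($M$) with runs of GMRES(1) of random length lowers the expected number of iterations to $O(\kappa^{1-c/(\log\log\kappa)^4})$. Here $c>0$ is an absolute constant, and the bound is uniform in the matrix, its order and the right-hand side.

## 1. Introduction

The GMRES method of Saad and Schultz [10] approximates the solution of
$$Ax=b,\qquad A\in\mathbb C^{n\times n},\quad b\in\mathbb C^n,$$
by minimizing the residual norm over a growing Krylov subspace. To bound the storage, the method is restarted. If the $t$-th *cycle* consists of $m_t$ iterations, it ends with the residual
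$$r_t=p_t(A)r_{t-1},\qquad \|r_t\|=\min\{\|p(A)r_{t-1}\|:\ \deg p\le m_t,\ p(0)=1\}. \tag{1.1}$$
We call $m_t$ the restart parameter, or the length, of the cycle. The constant choice $m_t=m$ is GMRES($m$).

Vecharynski and Langou [12] proved that, for normal $A$, no cycle of GMRES($m$) achieves a better reduction than its predecessor; see also [2]. A slow start is therefore never made up for. If $A$ is Hermitian positive definite with condition number $\kappa$, halving the residual can take order $\kappa/m$ iterations, whereas $O(\sqrt\kappa)$ suffice without restarts.

An old remedy is to change the restart parameter from cycle to cycle. Rules for doing so were proposed by Joubert [8], Zhang and Nodera [14], and Baker, Jessup and Kolev [2], who explained the benefit heuristically through the symmetric case; see [5] for a recent variant. For restarted conjugate gradients, Pronzato, Wynn and Zhigljavsky [9] observed that switching between lengths 1 and 2 is much faster than keeping length 2.

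The rigorous theory has gone in other directions. For general matrices, any admissible convergence curve can occur in the initial cycles, with fixed or variable lengths [13]. For Hermitian matrices and a fixed length, the limiting behavior studied by Akaike [1] and Forsythe [7] was recently classified by Colbrook, Stepaniants and Townsend [4]. Chebyshev step sizes, or vectors retained across restarts as in [3], are outside the scheme (1.1). We know of no earlier proof that any bounded sequence $m_t$ improves the worst-case order $\kappa$.

**Definition 1 (alternating schedule).** *Let $M$ and $j$ be positive integers. A period consists of $j$ cycles of length $M$ followed by $\nu$ cycles of length 1, where $\nu$ is uniformly distributed on $\{j+1,\dots,2j\}$. The alternating schedule is a sequence of independent periods.*

In this paper we prove that, for Hermitian positive definite matrices, any fixed $M\ge10$ and a suitable $j=j(\kappa)$, this schedule halves the residual in an expected number of
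$$O\big(\kappa^{\,1-c/(\log\log\kappa)^4}\big)$$
iterations. The schedule does not look at the iterates and needs only the storage of GMRES($M$). As $\kappa\to\infty$, its worst-case advantage over every fixed restart parameter exceeds $\exp((\log\kappa)^{1-\varepsilon})$ for each $\varepsilon>0$. The advantage that we prove falls short of a fixed power of $\kappa$.

The proof starts from the theorem of [12], which we apply to all shifted matrices $A+\xi I$ at once. This shows that, within a period, the cycles whose polynomials have small roots come first, and that the later cycles damp the corresponding eigencomponents. The damping forces the next period to produce more small roots, so the gain compounds. The main difficulty is that the damping can be undone at some points of the spectrum. A counting argument shows that such losses are usually repaired quickly.

Section 2 develops the shifted inequalities. Section 3 describes the residual after a run of GMRES(1), and Section 4 compares consecutive periods. The main theorem is proved in Section 5, and its limitations are discussed in Section 6.

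## 2. Residual polynomials, shifted norms and sublinearity

Throughout, arithmetic is exact and, except in Section 6, $A$ is Hermitian positive definite with condition number at most $\kappa\ge4$. Scaling $A$ does not change the residuals, so we assume that its spectrum lies in $[a,1]$, where $a=1/\kappa$. For $X\subset\mathbb R$, let $v|_X$ be the orthogonal projection of $v$ onto the eigenspaces with eigenvalues in $X$.

We may take $p_t$ real. It is characterized by
$$\langle A\,h(A)r_{t-1},r_t\rangle=0\qquad\text{for all polynomials } h \text{ with } \deg h<m_t. \tag{2.1}$$
If $r_t\ne0$, the spectral measure of $r_{t-1}$ has more than $m_t$ points, and $p_t$ is an orthogonal polynomial for this measure multiplied by $\lambda$. Hence
$$p_t(\lambda)=\prod_\theta(1-\lambda/\theta),$$
with exactly $m_t$ roots $\theta$, all in $[a,1]$. For $\xi\ge0$ we put
$$\langle u,v\rangle_\xi=\langle A(A+\xi I)^{-1}u,v\rangle,\qquad \gamma_t(\xi)=\frac{\|r_t\|_\xi}{p_t(-\xi)\,\|r_{t-1}\|_\xi}.$$

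Part (i) of the next lemma is a form of the known shift invariance of Galerkin residuals, see, e.g., [11]. For $\xi=0$ and equal lengths, part (ii) is the Hermitian case of the theorem in [12]. We prove it by the Cauchy–Schwarz argument also used in [6].

**Lemma 2.** *Let $r_t\neq0$ and $\xi\ge0$.*

(i) *$\gamma_t(\xi)$ is the minimum of $\|P(A)r_{t-1}\|_\xi/\|r_{t-1}\|_\xi$ over real polynomials $P$ with $\deg P\le m_t$ and $P(-\xi)=1$.*

(ii) *If $m_{t+1}\le m_t$, then $r_{t+1}\ne0$ and $\gamma_t(\xi)\le\gamma_{t+1}(\xi)$.*

(iii) *$\gamma_t(\xi)^2\le p_t(\zeta)/p_t(-\xi)$ for every $\zeta\le a$.*

*Proof.* If $\deg P\le m_t$, then $P(\lambda)-P(-\xi)=(\lambda+\xi)h(\lambda)$ with $\deg h<m_t$. Applying (2.1) to this identity, for $P$ and for $p_t$, gives
$$\langle P(A)r_{t-1},r_t\rangle_\xi=P(-\xi)\langle r_{t-1},r_t\rangle_\xi=\frac{P(-\xi)}{p_t(-\xi)}\,\|r_t\|_\xi^2. \tag{2.2}$$
The Cauchy–Schwarz inequality yields (i), with the minimizer $p_t/p_t(-\xi)$.

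For (ii), take $P=p_{t+1}$. The left side of (2.2) becomes $\langle r_{t-1},r_{t+1}\rangle_\xi$. The case $\xi=0$ shows that $r_{t+1}\ne0$. Bounding the left side by $\|r_{t-1}\|_\xi\|r_{t+1}\|_\xi$ gives the inequality.

For (iii), let $\pi_0=1,\pi_1,\dots,\pi_{m_t}$ be the orthonormal polynomials of the normalized spectral measure of $r_{t-1}$ in $\langle\cdot,\cdot\rangle_\xi$. The minimizer in (i) is unique, and expanding it in this basis gives
$$\frac{p_t(\zeta)}{p_t(-\xi)}=\gamma_t(\xi)^2\sum_{l=0}^{m_t}\pi_l(-\xi)\pi_l(\zeta).$$
The zeros of each $\pi_l$ lie in $[a,1]$. Thus every term of the sum is nonnegative, and the first equals 1. $\square$

The lemma gives the standard lower bound against which our result should be compared.

**Corollary 3 (fixed or nonincreasing restart parameters).** *For every $m$ there are a matrix $A$ with condition number $\kappa$ and a vector $r_0\neq0$ such that, whenever $m=m_1\ge m_2\ge\cdots$,*
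$$\|r_t\|\ge e^{-3m^2t/\kappa}\|r_0\|\qquad\text{for all } t.$$

*Proof.* Let $P$ be the Chebyshev polynomial of degree $m$ for $[a,1]$, with extreme points $\lambda_0,\dots,\lambda_m$. Take $A=\operatorname{diag}(\lambda_l)$, and let the squared $l$-th entry of $r_0$ be $1/(\lambda_l\prod_{k\ne l}|\lambda_l-\lambda_k|)$. Divided differences of order $m$ vanish on polynomials of lower degree, so $p_1=P/P(0)$ satisfies (2.1). Therefore
$$\|r_0\|/\|r_1\|=\cosh(2m\operatorname{artanh}\sqrt a)\le e^{3m^2a}.$$
Now apply Lemma 2(ii) with $\xi=0$. $\square$

We call a string of consecutive cycles *slow* if it starts from a residual of norm at most 1 and ends with a residual of squared norm greater than $1/2$. Lemma 2(iii), with $\xi=0$ and $\zeta=a$, gives $\|r_t\|^2\le p_t(a)\|r_{t-1}\|^2$. The roots of all polynomials in a slow string therefore satisfy
$$\sum_\theta 1/\theta\le\kappa. \tag{2.3}$$
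For $0\le\xi\le1$, its residuals satisfy $\kappa^{-1}\le\|r_t\|_\xi\le1$. Multiplying the definitions of $\gamma_t(\xi)$ over the string, we obtain
$$\sum_t\log p_t(-\xi)\ \ge\ \sum_t\log\frac1{\gamma_t(\xi)}-\log\kappa. \tag{2.4}$$

## 3. The residual after a run of GMRES(1)

From now on $M\ge10$ is fixed, and $\kappa$ is sufficiently large in terms of $M$ alone. We set
$$g=\kappa^{1/40},\quad D=\log g,\quad H=\frac{10^{-11}D}{(\log_2D)^4},\quad j=\lceil\kappa e^{-H}\rceil,\quad R=\lceil3H\rceil. \tag{3.1}$$
In particular, $\kappa/\sqrt g\le j\le\kappa$.

Call a vector $v$ *localized* if there is a real polynomial $q$ of degree at most 9 such that
$$q\ge1\ \text{ on }(-\infty,0],\qquad |q|\le1\ \text{ on }[0,g^{-2}],\qquad |q|\le g^9\ \text{ on }[0,1],$$
and
$$\|v|_{X_q}\|\le\exp(-\kappa g^{-30}),\qquad X_q=\{\lambda\in(g^{-2},1]:\ |q(\lambda)|>g^{-33}\}. \tag{3.2}$$
Up to an exponentially small remainder, such a vector is supported where either $\lambda$ or $q(\lambda)$ is small.

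The following lemma is the only place where randomness is needed. Its proof uses Akaike's monotonicity of the variance [1] and the length-one case of an increment estimate due to Zhuk; see [4, Lemma 2.1] and the discussion preceding it. We derive both because we need constants that do not depend on the spectrum.

**Lemma 4.** *Start GMRES(1) from $r_0$ with $\|r_0\|\le1$, and let $\nu$ be uniform on $\{j+1,\dots,2j\}$. With probability at least $1-3/\sqrt g$, either $\|r_\nu\|^2\le1/2$ or $r_\nu$ is localized.*

*Proof.* We may assume $\|r_1\|^2>1/2$. For the analysis, continue the run beyond $\nu$. Let $\mu_t$ be the spectral measure of $r_{t-1}$, multiplied by $\lambda$ and normalized to mass 1. Its mean is the root $\theta_t$ of $p_t$. If $v_t$ denotes its variance, then
$$d\mu_{t+1}=\frac{(\lambda-\theta_t)^2}{v_t}\,d\mu_t,\qquad v_1=\theta_1^2\,\frac{\langle Ar_1,r_1\rangle}{\langle Ar_0,r_0\rangle}\ge\frac{a^3}2.$$
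For $P=(\lambda-\theta_t)(\lambda-\theta_{t+1})$ we have
$$\int P\,d\mu_t=v_t,\qquad\int P^2d\mu_t=v_tv_{t+1},\qquad\int(\lambda-\theta_t)P\,d\mu_t=0.$$
Hence $\int(P-v_t)^2d\mu_t=v_t(v_{t+1}-v_t)$, so the variances are nondecreasing and positive. Moreover,
$$\theta_{t+2}-\theta_t=\frac{\int(\lambda-\theta_t)P^2\,d\mu_t}{v_tv_{t+1}}=\frac{\int(\lambda-\theta_t)(P-v_t)^2\,d\mu_t}{v_tv_{t+1}}.$$
It follows that $|\theta_{t+2}-\theta_t|\le1-v_t/v_{t+1}\le\log(v_{t+1}/v_t)$. Since $v_t\le1$,
$$\sum_{t\ge1}|\theta_{t+2}-\theta_t|\le4\log\kappa.$$

Let $w=2\lceil jg^{-16}\rceil$. The part of this sum with $|t-\nu|\le w$ has expectation at most $40g^{-16}\log\kappa$. Thus, with probability at least $1-1/\sqrt g$,
$$\sum_{|t-\nu|\le w}|\theta_{t+2}-\theta_t|\le g^{-15}. \tag{3.3}$$
By (2.3), at most $\kappa/g$ indices $t$ satisfy both $\|r_t\|^2>1/2$ and $\theta_t<1/g$. The event that $\|r_\nu\|^2>1/2$ and $\min(\theta_{\nu-1},\theta_\nu)<1/g$ therefore has probability at most $2\kappa/(gj)\le2/\sqrt g$. It remains to show that $r_\nu$ is localized when (3.3) holds and $\theta_{\nu-1},\theta_\nu\ge1/g$.

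Put
$$Q=p_{\nu-1}p_\nu,\qquad q_0(\lambda)=\Big(1-\frac\lambda{\theta_{\nu-1}+\theta_\nu}\Big)\frac{1+Q(\lambda)}2,\qquad q=q_0^3.$$
Then $q$ has degree 9 and satisfies the three pointwise bounds in the definition. Also,
$$1-Q(\lambda)^2=2\Big(\frac1{\theta_{\nu-1}}+\frac1{\theta_\nu}\Big)\lambda\,q_0(\lambda).$$
Fix $\lambda\in X_q$ and set $s=\lambda g^{-11}$, so that $s\ge g^{-13}$ and $|1-Q(\lambda)^2|\ge4s$.

Consider $Q_t=p_tp_{t+1}$ for $t\equiv\nu-1\pmod 2$ and $|t-\nu|<w$. By (3.3), the reciprocal roots of $Q_t$ differ from those of $Q$ by at most $2g^{-13}$, and all linear factors are bounded by $2g$ on $[0,1]$. Hence
$$|Q_t(\lambda)-Q(\lambda)|\le8\lambda g^{-12}=8s/g.$$
Consequently, either $|Q_t(\lambda)|\le e^{-s}$ for all these $t$, or $|Q_t(\lambda)|\ge e^{s}$ for all of them.

In the first case, the component of $r_\nu$ at $\lambda$ is at most $e^{-sw/2}$ times that of $r_{\nu-w}$ in norm. In the second case, it is at most $e^{-sw/2}$ times that of $r_{\nu+w}$. Both vectors have norm at most 1, so
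$$\|r_\nu|_{X_q}\|\le2\exp(-jg^{-29})\le\exp(-\kappa g^{-30}).\qquad\square$$

## 4. Root sums of consecutive periods

In this section we study $R$ periods of the alternating schedule under the following hypothesis, which Section 5 will show to be contradictory.

**(S)** *The $R$ periods form a slow string, and the residual $r^{(i)}$ at the end of period $i$ is localized for $i=1,\dots,R$.*

Let $\Theta_i$ be the multiset of roots of all cycles in period $i$. For $y>0$ define
$$S_i(y)=\frac1y\sum_{\theta\in\Theta_i}\log\Big(1+\frac y\theta\Big),\qquad \Lambda_i(y)=\log\kappa+\sum_{\theta\in\Theta_i,\ \theta\le8My}\log\Big(1+\frac{8My}\theta\Big).$$
The function $S_i$ is decreasing. A period has at least $2j$ roots, all at most 1. Together with (2.3), this gives
$$j\le S_i(y)\le\kappa\quad(0<y\le1),\qquad \Lambda_i(y)\le9M\,yS_i(y)\quad(g^{-32}\le y\le1). \tag{4.1}$$

Call cycle $t$ *early at $y$* if $\gamma_t(y)^2\le1/2$, and *late at $y$* otherwise. Lengths do not increase within a period, so by Lemma 2(ii) its early cycles precede its late cycles. By Lemma 2(iii) with $\zeta=0$, a late cycle has $p_t(-y)<2$, so all its roots exceed $y$.

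Let $\sigma_i(y)$ be the sum of $1/\theta$ over the roots of the cycles of period $i$ that are late at $y$. These cycles multiply an eigencomponent at $y$ by at most $e^{-y\sigma_i(y)}$ in modulus. The whole period multiplies it by at most $e^{yS_i(y)}$. The damping that survives to the end of period $i$ is therefore measured by
$$B_i(y)=\max_{1\le l\le i}\Big(\sigma_l(y)-\sum_{l<k\le i}S_k(y)\Big)\ \ge\ \sigma_i(y). \tag{4.2}$$
For each eigenvalue $y$ there is an earlier residual $r_t$ with $e^{yB_i(y)}\|r^{(i)}|_{\{y\}}\|\le\|r_t|_{\{y\}}\|$. There are at most $3jR+1\le\kappa^2$ residuals, each of norm at most 1. Summing squares gives
$$\big\|e^{AB_i(A)}r^{(i)}\big\|\le\kappa. \tag{4.3}$$

**Lemma 5.** *Let $g^{-32}\le y\le1$ and $y'\ge y$. At most $5\Lambda_i(y)$ cycles of period $i$ are early at $y$, and the product $\Pi$ of their polynomials satisfies*
$$\log|\Pi(y')|\le\log\Pi(-y')\le5M\Lambda_i(y)\log(ey'/y). \tag{4.4}$$
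*Moreover, with $C_0=90M^2$,*
$$S_i(y')\le\sigma_i(y)+C_0\sqrt{y/y'}\;S_i(y). \tag{4.5}$$

*Proof.* Let $k$ be the number of early cycles. By (2.4), $\log\Pi(-y)\ge k/3-\log\kappa$. The roots above $8My$ contribute at most $k/8$ to $\log\Pi(-y)$, and the others contribute at most $\Lambda_i(y)-\log\kappa$. Hence $k\le5\Lambda_i(y)$ and $\log\Pi(-y)\le2\Lambda_i(y)$.

Replacing $y$ by $y'$ adds at most $Mk\log(y'/y)$, which proves (4.4). The late cycles contribute at most $\sigma_i(y)$ to $S_i(y')$. Now (4.5) follows from (4.4), (4.1) and $\log(ex)\le2\sqrt x$. $\square$

The next lemma says that the early cycles of a period continue until they have undone the inherited damping somewhere.

**Lemma 6.** *Let $i<R$ and $g^{-32}\le y\le g^{-31}$. Then there is $y'\in[y,g^{-2}]$ such that*
$$y'B_i(y')\le6M\Lambda_{i+1}(y)\log(ey'/y).$$

*Proof.* Suppose there is no such $y'$, and write $\Lambda=\Lambda_{i+1}(y)$. By (4.1), $\log\kappa\le\Lambda\le9M\kappa g^{-31}$. Fewer than $j$ cycles of period $i+1$ are thus early at $y$, so its first late cycle $t$ exists and has length $M$. This cycle starts from $r=\Pi(A)r^{(i)}$, where $\Pi$ satisfies (4.4) for period $i+1$.

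Let $q$ be the polynomial that localizes $r^{(i)}$. By (4.3) and our supposition,
$$\|r|_{(y,g^{-2}]}\|\le\kappa e^{-M\Lambda}\le\kappa^{-9}.$$
By (3.2),
$$\|r|_{X_q}\|\le\exp\big(5M\Lambda\log(e\kappa)-\kappa g^{-30}\big)\le\kappa^{-9}.$$

The polynomial $P(\lambda)=(1-2\lambda/y)q(\lambda)$ has degree at most $10\le M$, and $P(-y)\ge3$. On $[0,1]$ we have $|P|\le2g^{41}\le\kappa^2$. At points of $[0,1]$ outside the two sets just considered, either $\lambda\le y$ or $|q(\lambda)|\le g^{-33}$, and in both cases $|P(\lambda)|\le1$. Since $\|r\|_y\ge\kappa^{-1}$,
$$\|P(A)r\|_y\le\|r\|_y+2\kappa^{-7}\le2\|r\|_y.$$
Lemma 2(i) gives $\gamma_t(y)^2\le4/9$. This contradicts the choice of $t$ as a late cycle. $\square$

We now pass to logarithmic variables. For $u\ge0$ let
$$f_i(u)=\log S_i(e^{-u}).$$
Each $f_i$ is continuous and nondecreasing, with values in $[\log\kappa-H,\log\kappa]$. The range of $y$ in Lemma 6 corresponds to the interval $\mathcal I=[31D,32D]$, whose length $D$ is much larger than $H$.

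For $1\le i<R$, we refer to the passage from period $i$ to period $i+1$ as *step $i$*. Given $\eta>0$, call step $i$ *regular at $u\in\mathcal I$* if
$$f_l(u)-f_l(v)\le\eta(u-v)\qquad\text{for all }0\le v\le u\text{ and }l\in\{i,i+1\}.$$
For a continuous nondecreasing function with total increase at most $H$, the rising sun lemma bounds the measure of the set where such an inequality fails by $H/\eta$. Thus
$$\big|\{u\in\mathcal I:\ \text{step }i\text{ is not regular at }u\}\big|\le2H/\eta. \tag{4.6}$$

**Lemma 7.** *There is $\eta=\eta(M)>0$ with the following property. If step $i$ is regular at $u$, then*
$$\alpha:=f_{i+1}(u)-f_i(u)\ge1,$$
*and there is $v\in[u-4\alpha,u]$ with $v\ge2D$ and $B_i(e^{-v})\le e^{f_{i+1}(u)}$.*

*Proof.* Let $y=e^{-u}$ and $Y=8My$. The function $2\log(1+x/2)-\log(1+x)$ is nonnegative for $x\ge0$, and is at least $\frac16\log(1+x)$ for $x\ge1$. Summing over $x=Y/\theta$ and using regularity,
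$$\Lambda_{i+1}(y)-\log\kappa\le6Y\big(S_{i+1}(Y/2)-S_{i+1}(Y)\big)\le6Y\,S_{i+1}(y)\,\eta\log(8M).$$
For fixed $\eta$ and large $\kappa$, we also have $\log\kappa\le\eta yS_{i+1}(y)$. Lemma 6 therefore provides $y'=ye^s\le g^{-2}$, with $0\le s\le30D$, such that
$$B_i(y')\le C_1\eta\,e^{-s/2}S_{i+1}(y), \tag{4.7}$$
where $C_1$ depends only on $M$.

For a lower bound, assume $\eta\le1/120$ and put
$$\rho_0=4\log(2C_0),\qquad\rho=\rho_0+4\eta s,\qquad y''=y'e^\rho\le1.$$
Apply (4.5) to the pair $y'\le y''$. Regularity and $S_i(y')\le S_i(y)$ give
$$B_i(y')\ge\sigma_i(y')\ge\big(e^{-\eta(s+\rho)}-C_0e^{-\rho/2}\big)S_i(y).$$
Since $(1/2-\eta)\rho\ge\rho/4=\log(2C_0)+\eta s$, the second term in parentheses is at most half the first. Hence
$$B_i(y')\ge\tfrac12e^{-\rho_0}e^{-s/4}S_i(y). \tag{4.8}$$
Choose $\eta$ so small that $C_1\eta\le\frac12e^{-\rho_0-1}$. Comparing (4.7) with (4.8) gives $\alpha\ge1+s/4$. By (4.7), the point $v=u-s$ has the required properties. $\square$

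We fix this $\eta$. By (4.6) and Lemma 7, $f_i(u)$ increases with $i$ at almost all pairs $(i,u)$. This is not yet a contradiction, since a rare irregular step may lower $f_i(u)$ by as much as $H$. We next show that a large recent loss usually forces a large increase.

For $T\in\{1,2,4,\dots\}$ define the *deficit*
$$\delta_{i,T}(u)=\max_{\max(1,\,i-T+1)\le l\le i}f_l(u)-f_{i+1}(u),$$
and put $K=10^5(\log_2D)^2$. Call step $i$ *sluggish at $u$* if it is regular at $u$ and, for some such $T$,
$$\delta_{i,T}(u)\ge16T\qquad\text{and}\qquad f_{i+1}(u)-f_i(u)<\frac KT\,\delta_{i,T}(u). \tag{4.9}$$

**Lemma 8.** *For each $i<R$, the set of $u\in\mathcal I$ at which step $i$ is sluggish has measure at most $256KH(\log_2D)^2$.*

*Proof.* Fix powers of two $T$ and $\Delta$ with $16T\le\Delta\le H$, and an integer multiple $\ell$ of $\Delta/2$. Let $U$ be the set of $u$ at which step $i$ is regular, (4.9) holds for this $T$, and
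$$\Delta\le\delta_{i,T}(u)<2\Delta,\qquad\ell-\Delta/2<f_{i+1}(u)\le\ell.$$
These sets cover the set in question. There are at most $(\log_2D)^2$ pairs $(T,\Delta)$, and for each pair at most $4H/\Delta$ values of $\ell$ occur. It suffices to prove $|U|\le64K\Delta$.

For $1\le l\le i+1$ put
$$G_l(y)=e^\ell+\sum_{l\le k\le i}S_k(y),$$
so that $G_{i+1}=e^\ell$. Suppose that $g^{-32}\le y\le1$ and $B_i(y)\le e^\ell$. By (4.2), $\sigma_l(y)\le G_{l+1}(y)$ for every $l\le i$. For $y'\ge y$, inequality (4.5) then gives
$$G_l(y')=S_l(y')+G_{l+1}(y')\le2G_{l+1}(y)+C_0\sqrt{y/y'}\;G_l(y).$$
Consequently,
$$G_{l+1}(y)\ge\frac{G_l(y')}4\qquad\text{or}\qquad G_l(y)\ge\frac{\sqrt{y'/y}}{2C_0}\,G_l(y'). \tag{4.10}$$

Let $\omega=8K\Delta/T$, and take points $u_0<\dots<u_N$ of $U$ with gaps at least $2\omega$. Set $v_0=u_0$. For $s\ge1$, Lemma 7 and (4.9) provide $v_s\in[u_s-\omega,u_s]$ with $B_i(e^{-v_s})\le e^\ell$. In particular, $v_s-v_{s-1}\ge\omega$.

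We follow the quantity $h=\log G_l(e^{-v_s})$ as $s$ runs from $0$ to $N$, starting with $l=\max(1,i-T+1)$. Initially $h>\ell+\Delta/2$. While $l\le i$, the alternative (4.10) lets us pass from $s-1$ to $s$ by one of two moves:

- increase $l$ by one, and lose at most $\log4$ in $h$;
- keep $l$, and gain at least $\omega/2-\log(2C_0)\ge\omega/4$ in $h$.

The index $l$ cannot reach $i+1$. Doing so would take at most $T$ moves of the first kind, with a total loss of at most $T\log4<\Delta/2$, whereas $h=\ell$ at $l=i+1$. So the walk continues to $s=N$ and makes fewer than $T$ moves of the first kind.

Because $u_N\in U$ and $v_s\le u_N$, at all times
$$h\le\log(e^\ell+Te^{\ell+2\Delta})\le\ell+3\Delta.$$
The total gain is therefore at most $3\Delta$, and there are at most $12\Delta/\omega\le T$ moves of the second kind. Hence $N+1\le2T$. Taking a maximal separated set, we cover $U$ by $2T$ intervals of length $4\omega$. This gives $|U|\le8T\omega=64K\Delta$. $\square$

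## 5. The $o(\kappa)$ convergence of the alternating schedule

It remains to follow the numbers $f_i(u)$ at one well-chosen point $u$.

**Lemma 9.** *Hypothesis (S) cannot hold.*

*Proof.* Assume (S). By (4.6), Lemma 8 and Markov's inequality, there is $u\in\mathcal I$ at which the number $I$ of irregular steps and the number $J$ of sluggish steps satisfy
$$I\le\frac{6H}{\eta D}\,R,\qquad J\le\frac{768KH(\log_2D)^2}{D}\,R\le8\cdot10^{-4}R.$$
By (3.1), $KI=o(R)$ as $\kappa\to\infty$.

Put $z_i=f_i(u)$ and $\varphi_i=z_i+32i$. Call $i$ a *record* if $\varphi_i\ge\varphi_l$ for all $l<i$. If $i$ is not a record, its *age* is $i-l$, where $l$ is the last earlier index with $\varphi_l>\varphi_i$. Since $z_l-z_i>32(i-l)$, every age is less than $H/32$. We claim that the number $N$ of nonrecords is at most $R/1000$.

If $i$ has age less than $K$, then $z$ decreased in one of the preceding $K$ steps. That step is irregular by Lemma 7. There are thus at most $KI$ such indices.

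Every other nonrecord has age in $[T,2T)$ for a power of two $T>K/2$. Fix $T$, and divide $\{1,\dots,R\}$ into at most $2R/T$ blocks of at most $T$ consecutive indices. In one block, let $i_1<\dots<i_k$ be the indices below $R$ that have age in $[T,2T)$ and whose steps are regular and not sluggish. By regularity and the definition of age,
$$\varphi_{i_s}\le\varphi_{i_s+1}\le\varphi_{i_{s+1}}\qquad(s<k).$$

If $k\ge1$, let $l$ be the index that defines the age of $i_k$. Then $l<i_1$, and the numbers $d_s=\varphi_l-\varphi_{i_s}$ lie in $(0,H]$. Each $i_s$ has age at least $T$, so $T\le i_s-l<2T$. For $s<k$ it follows that
$$\delta_{i_s,2T}(u)\ge z_l-z_{i_s+1}\ge d_{s+1}+32T.$$
Since step $i_s$ is not sluggish,
$$d_s-d_{s+1}\ge z_{i_s+1}-z_{i_s}\ge\frac K{2T}\,(1+d_{s+1}).$$
Hence $(1+K/(2T))^{k-1}\le1+H$. Using $K/(2T)<1$, we obtain
$$k\le1+\frac{4T}K\log(1+H)\le\frac{6T}K\log_2D.$$

Sum this over the blocks and over the at most $\log_2D$ values of $T$. Adding the indices that were left out gives
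$$N\le\frac{12(\log_2D)^2}K\,R+KI+I+J+1\le\frac R{1000},$$
as claimed.

Now sum the increments of $z$ between consecutive records. At least $R-1-2N-I$ steps are regular and join two records, and each contributes at least 1. Any other pair $l<i$ of consecutive records contributes at least $-32(i-l)$, and these gaps have total length at most $2N+I$. All $z_i$ lie in an interval of length $H$, so
$$H\ge R-1-33(2N+I)\ge R/2.$$
This contradicts $R\ge3H$. $\square$

We can now prove the main result.

**Theorem 10 (the $o(\kappa)$ convergence of the alternating schedule).** *There is an absolute constant $c>0$, and for each integer $M\ge10$ a number $\kappa_0(M)$, such that the following holds for $\kappa\ge\kappa_0(M)$. Fix a Hermitian positive definite matrix $A$, of any order and with condition number at most $\kappa$, and an initial residual $r_0$. Run the alternating schedule with $j$ and $R$ given by (3.1).*

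(i) *With probability at least $1-\kappa^{-1/100}$, the residual after $R$ periods has squared norm at most $\|r_0\|^2/2$.*

(ii) *For every $k$, the residual $r^{[k]}$ after a total of $k$ iterations satisfies*
$$\mathbb E\,\|r^{[k]}\|^2\le2\exp\Big(-\frac k{\kappa^{\,1-c/(\log\log\kappa)^4}}\Big)\|r_0\|^2. \tag{5.1}$$

*Proof.* Normalize $\|r_0\|=1$. Apply Lemma 4 to the run of GMRES(1) in each period, conditionally on the preceding periods. Outside an event of probability at most $3R/\sqrt g\le\kappa^{-1/100}$, each of $r^{(1)},\dots,r^{(R)}$ is localized or has squared norm at most $1/2$. If, in addition, $\|r^{(R)}\|^2>1/2$, then (S) holds, because residual norms are nonincreasing. Lemma 9 excludes this, which proves (i).

By (i), each group of $R$ periods multiplies the conditional expectation of the squared residual norm by at most $2/3$. A group uses at most $W=R(M+2)j$ iterations. Residual norms are also nonincreasing within cycles, so
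$$\mathbb E\,\|r^{[k]}\|^2\le(2/3)^{\lfloor k/W\rfloor}\le2e^{-k/(3W)}.$$
For large $\kappa$ we have $3W\le\kappa e^{-H/2}$. By (3.1), $H/2\ge c\log\kappa/(\log\log\kappa)^4$ for an absolute $c>0$. This proves (ii). $\square$

By Markov's inequality, $O(\kappa^{1-c/(\log\log\kappa)^4}\log(1/\tau))$ iterations reach a relative residual $\tau\in(0,1/2]$ with probability at least $1-\tau$. By Corollary 3, GMRES($m$) can require $\kappa\log(1/\tau)/(3m)$ iterations for the same task.

The condition number need not be known in advance.

**Corollary 11 (one schedule for all condition numbers).** *For each $M\ge10$ there is a single random sequence of restart parameters in $\{1,M\}$ for which (5.1) holds, with a smaller absolute constant $c>0$, for all sufficiently large $\kappa$ and every Hermitian positive definite system with condition number at most $\kappa$.*

*Proof.* For each integer $l\ge2$ with $2^l\ge\kappa_0(M)$, let a group of type $l$ consist of the $R$ periods prescribed for $\kappa=2^l$. Let $W_l$ be the corresponding bound $W$ on its cost. Give the $s$-th group of type $l$ the key $s\,l^2W_l$, and execute all groups, independently, in order of their keys.

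The groups with keys at most $k$ use at most $\sum_{l\ge2}k/l^2\le k$ iterations. After $k$ iterations, at least $\lfloor k/(l^2W_l)\rfloor$ groups of type $l$ are therefore complete. Take $l=\lceil\log_2\kappa\rceil$. Theorem 10(i) applies to each group of this type, and the other groups do not increase the residual norm. The additional factor $O(l^2)$ in the cost is absorbed by decreasing $c$. $\square$

**Corollary 12 (restarted conjugate gradients).** *Under the same assumptions, Theorem 10 and Corollary 11 hold for restarted conjugate gradients, that is, for Forsythe's optimum $s$-gradient method with $s\in\{1,M\}$, if the residual norm is replaced by the $A$-norm of the error.*

*Proof.* A conjugate gradient cycle minimizes $\|A^{-1/2}p(A)r_{t-1}\|$ over the polynomials in (1.1). The vectors $A^{-1/2}r_t$ are therefore the restarted GMRES residuals generated from $A^{-1/2}r_0$, and the same holds within cycles. Their norms are the $A$-norms of the errors. $\square$

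## 6. Note on the scope of the result

Although the sublinearity theorem of [12] holds for all normal matrices, Theorem 10 does not extend to that class, even if the spectrum lies in the right half-plane. Let $A$ be diagonal with entries $1-\rho e^{2\pi \mathrm{i}l/n}$, $l=1,\dots,n$, where $\rho=(\kappa-1)/(\kappa+1)$, and let $r_0$ have equal entries. The condition number is at most $\kappa$. The vectors $(I-A)^lr_0$, $0\le l<n$, are orthogonal, so for $k<n$ the residual of full GMRES satisfies
$$\frac{\|r^{[k]}\|^2}{\|r_0\|^2}=\Big(\sum_{l=0}^k\rho^{-2l}\Big)^{-1}\ge\frac{\rho^{2k}}{k+1}.$$
No restart schedule can do better. For large $\kappa$, this contradicts (5.1) once $k$ and $n$ are large enough.

In the Hermitian positive definite case, the theorem shows that the worst-case order $\kappa$ is not forced by a bounded restart parameter. It is an asymptotic statement. The proof gives a very small $c$ and a very large $\kappa_0(M)$, and it does not predict the speedups observed at moderate condition numbers.

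Three questions remain. First, we have not proved a bound $O(\kappa^{1-c})$ with bounded restart parameters. The factor $(\log\log\kappa)^4$ comes from summing over the scales of $T$ and of the deficit in Lemmas 8 and 9. Second, the requirement $M\ge10$ is the degree of the comparison polynomial in Lemma 6, so the lengths $\{1,2\}$ tested in [9] are not covered. Third, we do not know whether a deterministic schedule, fixed in advance, can satisfy (5.1) for all Hermitian positive definite systems.
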